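# A Sharp Transition in Irregular Expurgated LDPC Codes under Growing Expurgation Size

Claude

*Autonomous unpublished manuscript*

**Abstract**—Irregular low-density parity-check (LDPC) ensembles with bounded degrees at least two, $0<\lambda'(0)<1$ and $\mu:=\lambda'(0)\rho'(1)>1$ are studied. They are expurgated by fixing to zero one random bit, chosen independently, in every single-cycle codeword of size at most $s$. For constant $s$, this changes the bit error probability after a fixed number of iterations only at order $1/n$. In this paper, $s$ grows with the blocklength $n$. A critical size $s_c=\log_\mu n+\log_\mu\log_\mu n+c$ is found. For any fixed $\eta>0$, with high probability, the minimum distance is $O(\log n)$ if $s\le s_c-\eta$, whereas every nonzero codeword and every nonempty stopping set has linear size if $s\ge s_c+\eta$. For $s=s_c+O(1)$, the fraction of fixed bits, the stability condition and the belief propagation threshold on the erasure channel are determined. If cycles which already contain a fixed bit are skipped, the minimum distance is sublinear for every $s$.

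## I. Introduction

This paper concerns irregular LDPC codes which are sent over the binary erasure channel (BEC) and decoded by belief propagation (BP). Much of their behavior is governed by $\mu=\lambda'(0)\rho'(1)$. The threshold given by density evolution [3] is at most $1/\mu$. Linear minimum distance and linear stopping distance occur with positive probability if $\mu<1$, and with vanishing probability if $\mu>1$ [4], [5]. Ensembles optimized for their thresholds usually have $\mu>1$.

The small codewords of such ensembles are cycles of degree-two variable nodes. Following [4], Mori, Tanaka, Kasai and Sakaniwa [1] remove those of size at most $s$ by fixing a random bit of each. Let $\mathrm{P_b}(n,\epsilon,t,s)$ be the resulting bit error probability on the BEC($\epsilon$) after $t$ iterations. For constant $s$ and $t$ it differs from density evolution by $\alpha(\epsilon,t,s)/n+o(1/n)$ [1]; see [2] for the unexpurgated case. In the numerical example of [1], $\alpha(\epsilon,t,s)$ keeps decreasing with $s$. The optimization in [6], where expurgation means discarding bad codes, also uses a constant size, and expurgation affects only its error floor term.

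When $\mu>1$, however, the number of cycles grows exponentially with $s$, so expurgation cannot remain a small correction. We ask what the ensemble becomes when $s$ grows with $n$. In particular, can removing short cycles make the minimum distance linear, and how large must $s$ be?

When every cycle chooses its bit independently, a logarithmic $s$ suffices. The distance passes from $O(\log n)$ to linear with at most one intermediate value of $s$ (Theorem 2). Near this size a positive fraction of the bits is fixed, and $\mu$ is replaced by a smaller constant $\mu_\theta$, the growth rate of a one-dimensional partition function (Theorem 1). The rate stays positive, for example, whenever the design rate exceeds the fraction of degree-two variable nodes.

Several ideas are taken from earlier work. Distance bounds through the graph of degree-two nodes appear in [4], [7], [8], and our count of stopping sets is the standard one of [5]. Products of two branching-process limits count long paths in [9] and measure the use of an edge in [10]. The second moment method for dependent percolation on trees is due to Lyons [11]. Merging check nodes across erased degree-two nodes is the graph reduction of [12]. To our knowledge, neither the transition nor $\mu_\theta$ has been considered before.

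Section II gives the limit of neighborhood graphs. In Section III, $\mu_\theta$ is introduced. The minimum distance is treated in Section IV and the threshold in Section V. Examples are evaluated in Section VI, and Section VII lists open problems.

## II. Neighborhood graphs of expurgated ensembles

Throughout, the degree distributions are fixed, all degrees are bounded and at least two, $0<\lambda_2<1$, and $\mu=\lambda_2\rho'(1)>1$. The fraction of variable nodes of degree $i$ is $L_i$, and the design rate is $R$. The $E=nL'(1)$ sockets of the two sides are matched uniformly. We write whp for "with probability tending to one", and $C$ for constants independent of $n$.

Let $\Gamma$ be the multigraph whose vertices are the check nodes and whose edges are the degree-two variable nodes. Single-cycle codewords are the cycles of $\Gamma$, including loops and double edges. **Each cycle of length at most $s$ picks one of its edges uniformly and independently.** An edge picked at least once is *fixed*, and the decoder knows it.

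An edge of $\Gamma$ is *open* if it is erased and not fixed. A *cluster* is a component of the graph of open edges. A check socket is *free* if it is attached to a variable node of degree at least three. A stopping set is a set of unfixed variable nodes to which no check node has exactly one edge.

Except in Theorem 2 and Proposition 1, we assume
$$
s\to\infty,\qquad \frac1{nL_2}\sum_{k=1}^{s}\frac{\mu^k}{2k}\to\theta\in[0,\infty). \tag{1}
$$
The sum is asymptotic to $\mu^{s+1}/(2s(\mu-1))$. Hence $s=O(\log n)$ and $\mu^s=O(ns)$.

For $k=O(\log n)$, the expected number of paths of length $k$ in $\Gamma$ between two given check sockets is at most
$$
(1+o(1))\,\frac{(\lambda_2E)^k(\rho'(1)E)^{k-1}}{E^{2k}}=(1+o(1))\,\frac{\lambda_2\mu^{k-1}}{E}. \tag{2}
$$
The numerator counts oriented degree-two nodes and interior check nodes with an entrance and an exit. Prescribing the interior degrees $j_1,\dots,j_{k-1}$ multiplies the bound by $\prod_i\hat\rho_{j_i}$, where $\hat\rho_j:=(j-1)\rho_j/\rho'(1)$. For boundedly many disjoint paths the bounds multiply, also conditionally on boundedly many other edges.

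Now consider the infinite tree ensemble of density evolution. If a check socket is attached to a degree-two node, its *children* are the other sockets of the check node at the far end. A free socket has no children. This branching process has generating function $1-\lambda_2+\lambda_2\rho(x)$ and mean $\mu$. Let $u\in(0,1)$ be its extinction probability, and let $Z_a(i)$ be the size of generation $i$ of a socket $a$. By the theory of branching processes with bounded offspring [13],
$$
V_a:=\lim_{i\to\infty}\frac{Z_a(i)}{\rho'(1)\mu^i}
$$
exists almost surely, has mean $1/\rho'(1)$, and vanishes with probability $u$.

For a degree-two node $e$, let $W_e^-$ and $W_e^+$ be the sums of $V_a$ over the other sockets of its two check nodes. In the *expurgated tree ensemble*, given the tree, the nodes $e$ receive independent Poisson numbers of picks with means $\theta W_e^-W_e^+$.

Let $T$ be a finite forest of degree-two edges, and let $A$ be a set of sockets of its check nodes not used by $T$. Put
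$$
\Lambda_e:=\sum_{\{a,b\}}\mu^{1-d(a,b)}V_aV_b\qquad(e\in T). \tag{3}
$$
The sum is over pairs in $A$ whose check nodes are joined in $T$ by a path through $e$, and $d(a,b)$ is the length of that path. Since $\mu V_a$ is the sum of $V$ over the children of $a$, we have $\Lambda_e=W_e^-W_e^+$ when $A$ contains all the unused sockets which are not free.

The next lemma finds these picks in the finite graph, even after much of it has been examined.

**Lemma 1.** *Let $\theta>0$. Suppose that at most $n^{2/3}$ edges of the Tanner graph have been revealed, together with the picks of some cycles made of revealed edges. Let $T$ be a revealed forest of bounded size, and let $A$ be a set of unrevealed sockets of its check nodes.*

*One can reveal at most $n^{3/5}$ further edges, and the picks of some cycles which they complete, with the following property. The numbers of these picks on the edges $e\in T$ are within $o(1)$, in total variation, of conditionally independent Poisson variables with means $\theta\Lambda_e$, where the $V_a$ are independent. The error is uniform in the revealed information.*

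*Proof.* An edge is revealed by drawing uniformly among all $E$ sockets of the opposite side, and drawing again if the socket is already matched. Call a node *old* if it is in $T$ or has a revealed edge. To process a check socket, reveal its edge and, if this ends at a degree-two node, the second edge of that node. If both first draws fall on nodes which are not old, the other sockets of the new check node become children.

Order $A$. For $i=0,\dots,\lfloor s/2\rfloor$, and for each $a\in A$ in turn, process generation $i$ of $a$. Skip sockets which another edge has hit while they were waiting. Abandon the procedure after $n^{3/5}$ edges.

The degrees found at the first draws define independent branching processes $Z_a$, once independent draws are supplied for the individuals not processed. Their total size in these generations has mean $O(\mu^{s/2})=O(\sqrt{n\log n})$. Thus whp the procedure is not abandoned.

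Given the branching processes, every first draw is uniform on a class of $\Theta(n)$ sockets. An individual therefore draws an old node with probability $O(n^{-1/3})$, and is hit while waiting with probability $O(n^{-2/5})$. Summing over its ancestors, the expected number of individuals lost in generation $i$ is $O(sn^{-1/3}\mu^i)$. Consequently, for $i=s/2-O(1)$, both the number of sockets created in generation $i$ of $a$ and the number of these never hit are
$$
\mu^i\bigl(\rho'(1)V_a+o_P(1)\bigr).
$$

Let $a$ precede $b$, in the same component of $T$, with $d=d(a,b)\ge1$. Joining generation $i$ of $a$ to the waiting generation $i$ of $b$ gives a path of length $\ell=2i+1$. Joining generation $i$ of $b$ to the waiting generation $i+1$ of $a$ gives one of length $\ell=2i+2$. A processed socket is joined to a given waiting socket with conditional probability $(1+o(1))\lambda_2/E$. For each $\ell=s-O(1)$, these probabilities therefore add up to
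$$
\frac{\mu^{\ell+1}}{2nL_2}\bigl(V_aV_b+o_P(1)\bigr)=O_P(s),
$$
where $\lambda_2E=2nL_2$ is used. The number of paths found differs from this sum by a martingale whose predictable variation is at most the sum. The difference is thus $O_P(\sqrt s)$.

Each path closes, with a path of $T$, a distinct cycle of length $k=\ell+d$. Fix $K$ and reveal the picks of those cycles with $s-K<k\le s$. Each picks a given edge of itself with probability $1/k$. By Poisson approximation, the counts are asymptotically conditionally independent Poisson variables with means $\theta(1-\mu^{-K})\Lambda_e$. Let $K\to\infty$ slowly. The estimates use the earlier information only through the bound $n^{2/3}$, so they are uniform. ∎

**Lemma 2.** *The neighborhoods of fixed depth of two independent uniformly chosen nodes, with their picks, converge in distribution to independent copies from the expurgated tree ensemble. Hence averages over nodes of bounded local quantities converge in probability.*

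*Proof.* Reveal both neighborhoods up to a layer of check nodes. They are whp disjoint trees. Let $T$ be their forest of degree-two edges and $A$ the set of all their unrevealed sockets. In the tree ensemble, the conditional law of the picks is the one in Lemma 1.

A cycle through $e\in T$ contains $r\ge1$ paths outside the revealed part, with $r$ bounded. By (1) and (2), the cycles with $r=1$ put an expected number of picks at most $\theta\,\mathbb E\Lambda_e+o(1)$ on $e$. The expected number of cycles with $r\ge2$ is $O(s^r\mu^s/n^r)=o(1)$. This settles the case $\theta=0$.

For $\theta>0$, the picks found in Lemma 1 already have expectation at least $\theta\,\mathbb E\Lambda_e-o(1)$, by Fatou's lemma. Therefore whp there are no others. ∎

In particular, the fraction of bits which are fixed converges in probability to $L_2p(\theta)$, where
$$
p(\theta):=1-\mathbb E\,e^{-\theta W^-W^+}\le\min\{\theta,(1-\rho(u))^2\}. \tag{4}
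$$
Here $W^-$ and $W^+$ are independent and have mean one, so $p(\theta)=\theta+o(\theta)$ as $\theta\to0$. The dimension of the code is at least $(R-L_2p(\theta)-o_P(1))n$. For any $s$ it is at least $(R-L_2)n$.

## III. The stability constant $\mu_\theta$

An interior check node of a path has degree $j$ with weight $\hat\rho_j$, and has $j-2$ side sockets. Let $X$ be the sum of $j-2$ independent copies of $V$, where $j$ has law $\hat\rho$. Then $\mathbb EX=\rho''(1)/\rho'(1)^2$. Summing (3) over the edges between $k$ consecutive interior check nodes gives
$$
H_k:=\sum_{1\le i<i'\le k}(i'-i)\,\mu^{1-(i'-i)}X_iX_{i'},
$$
with independent copies $X_i$ of $X$. Define
$$
z_k:=\mathbb E\,e^{-\theta H_k},\qquad \mu_\theta:=\mu\,\inf_{k\ge1}z_k^{1/k}. \tag{5}
$$

**Lemma 3.** *With $c_0:=(\mathbb EX)^2\sum_{d\ge1}d^2\mu^{1-d}$,*
$$
\mu_\theta^k\le\mu^kz_k\le e^{c_0\theta}\mu_\theta^k. \tag{6}
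$$
*The function $\log\mu_\theta$ is continuous, convex and nonincreasing in $\theta$. Moreover, $\mu_0=\mu$ and $\lim_{\theta\to\infty}\mu_\theta=\lambda_2\rho'(u)<1$. Hence $\mu_\theta=1$ has a unique solution $\theta_c\in(0,\infty)$. As $\theta\to0$,*
$$
\mu_\theta=\mu\bigl(1-G^2\theta+o(\theta)\bigr),\qquad G:=\frac{\lambda_2^2\rho''(1)}{\mu(\mu-1)}. \tag{7}
$$

*Proof.* Write $H_{j+k}=H_j+H_k'+I$, where $H_k'$ involves the last $k$ variables and $I\ge0$ contains the cross terms. Dropping $I$ gives $z_{j+k}\le z_jz_k$.

Next tilt the law by $e^{-\theta(H_j+H_k')}$. The two blocks remain independent. Given all the other variables, the tilt is nonincreasing in $X_i$, so the tilted mean of $X_i$ is at most $\mathbb EX$. At most $d$ cross pairs have distance $d$, so the tilted mean of $I$ is at most $c_0$. Jensen's inequality gives
$$
z_{j+k}\ge e^{-c_0\theta}z_jz_k.
$$
Fekete's lemma, applied to both inequalities, proves (6).

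By (6), $\log(\mu_\theta/\mu)$ is the locally uniform limit of the continuous, convex, nonincreasing functions $k^{-1}\log z_k$. Let $q=\mathbb P(X=0)=\rho'(u)/\rho'(1)$. As $\theta\to\infty$, $z_k$ decreases to $q^k+k(1-q)q^{k-1}$. Exchanging the two infima gives $\mu_\theta\to\mu q=\lambda_2\rho'(u)$. This is the slope of the offspring generating function at its smaller fixed point, and so is less than one. Convexity gives the uniqueness of $\theta_c$.

Finally, $\mathbb EH_k/k\to(\mathbb EX)^2\mu^2/(\mu-1)^2=G^2$. Jensen's inequality and (5) yield
$$
-G^2\theta\le\log(\mu_\theta/\mu)\le k^{-1}\log z_k.
$$
Divide by $\theta$, and let $\theta\to0$ and then $k\to\infty$, to obtain (7). ∎

The next two lemmas show that $\epsilon\mu_\theta$ governs the open edges, first in the tree and then in the finite graph.

**Lemma 4.** *Root the expurgated tree ensemble at a check node, and put $\nu=\epsilon\mu_\theta$. If $\nu<1$, the cluster of the root has finite expected size. If $\nu>1$, there is $c_1>0$ such that, for every $D$, three edge-disjoint open paths of length $D$ start at the root with probability at least $c_1$.*

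*Proof.* Given the tree, a finite subtree $T$ with $|T|$ edges is open with probability
$$
\epsilon^{|T|}\exp\Bigl(-\theta\sum_{e\in T}\Lambda_e\Bigr).
$$
Given the position of $T$ and the degrees of its check nodes, the weights at its unused sockets are independent copies of $V$. On summing over positions, the interior degrees of each unbranched segment are independent with law $\hat\rho$.

Keep in the exponent only the pairs interior to the same segment. By (6), for any shape with at most nine segments, the expected number of open copies at the root is at most $C\nu^{|T|}$. A single segment gives the first assertion.

Now let $\nu>1$. Since $\mu>1$, the root has degree at least three with positive probability. Condition on this, and choose three of its sockets. Let $Y$ count the triples of open paths of length $D$ through these sockets.

To bound $\mathbb EY$ from below, tilt by the interior terms of the three arms, as in Lemma 3. Every remaining pair of check nodes lies in different arms, or includes the root or an endpoint. Its two side weights are independent under the tilt and have bounded means. There are $O(d)$ such pairs at distance $d$. Thus the rest of the exponent has bounded mean, uniformly in $D$. Jensen's inequality and (6) give $\mathbb EY\ge\nu^{3D}/C$.

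If two triples share $j_i$ edges in arm $i$, their union has $\sum_i(2D-j_i)$ edges and at most nine segments. Hence
$$
\mathbb EY^2\le C\Bigl(\sum_{j=1}^D\nu^{2D-j}\Bigr)^3\le C\nu^{6D}.
$$
The claim follows from $\mathbb P(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2$. ∎

Lemma 2 does not exclude a single large cluster of size $o(n)$, which could support light codewords. A bound on long paths is therefore needed.

**Lemma 5.** *Let $\epsilon\mu_\theta<\nu_1<1$ and fix $K$. For $k\le K\log n$, the expected numbers of open paths and open cycles of length $k$ in $\Gamma$ are at most $Cn\nu_1^k$ and $C\nu_1^k$, respectively.*

*Proof.* For $\theta=0$, sum (2) over $O(n^2)$ pairs of end sockets for paths, and over $O(n)$ pairs on a common check node for cycles. Suppose $\theta>0$, and choose $m$ with $\epsilon\mu z_m^{1/m}<\nu_1$.

Condition on the presence of a given path or cycle. Form $B=\lfloor(k-1)/m\rfloor$ disjoint blocks of $m$ consecutive interior check nodes. Apply Lemma 1 to the blocks in turn, with $A$ the side sockets of the block. Skip a block if one of these sockets has already been revealed. Fewer than $n^{2/3}$ edges are revealed in total.

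Let $\zeta_i$ be the conditional mean of $e^{-\theta H_m}$ given the degrees in block $i$. If the block is not skipped, the conditional probability of finding no pick in it is at most
$$
\zeta_i':=\min\{1,\zeta_i+o(1)\}.
$$
These numbers are bounded away from zero. Let $Y_i$ indicate that no pick is found. The product of $Y_i/\zeta_i'$ over the blocks not skipped has mean at most one. Thus, for fixed $J$, the probability that no pick is found and at most $J$ blocks are skipped is at most $C_J\prod_{i\le B}\zeta_i'$.

Each of at most $kn^{3/5}$ newly revealed edges hits a side socket with conditional probability $O(k/n)$. More than $J$ blocks are therefore skipped with probability at most $(Ck^2n^{-2/5})^J\le n^{-J/3}$.

Sum over paths using (2) with prescribed degrees. Averaging $\zeta_i$ over the degrees gives $z_m$. The expected number of open paths is consequently at most
$$
Cn(\epsilon\mu)^k\bigl[C_J(z_m+o(1))^{B}+n^{-J/3}\bigr].
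$$
For cycles the factor $n$ is absent. Taking $J\ge3K\log(\mu/\nu_1)$ completes the proof. ∎

## IV. Minimum distance for irregular expurgated ensembles

We first obtain the stability condition. The case $\epsilon=1$ concerns the code itself.

**Theorem 1.** *Assume (1), and let $0<\epsilon\le1$.*

*(a) If $\epsilon\mu_\theta<1$, there is $\delta>0$ such that whp the erased bits contain no nonempty stopping set of size at most $\delta n$.*

*(b) If $\epsilon\mu_\theta>1$, there are $\delta,C>0$ such that whp the erased bits support a subcode of dimension at least $\delta n$ and a nonzero codeword of weight at most $C\log n$. In particular, $\mathrm{P_b}(n,\epsilon,t,s)\ge\delta-o(1)$ uniformly in $t$.*

*Proof.* (a) Choose $\nu_1$ and $K$ in Lemma 5 so that $n\nu_1^{K\log n}\to0$. Then whp no open path has length $\lfloor K\log n\rfloor$. Cycles of length at most $s$ are not open. The expected number of open cycles with length in $(s,K\log n]$ is $O(\nu_1^s)=o(1)$. Hence whp all clusters are trees.

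By Lemma 2, the number of open paths of length $k$, divided by $n$, converges in probability to a constant $\pi_k\le C\nu_1^k$. Lemma 5 and Markov's inequality control the sum over large $k$. So whp there are at most $(1+\sum_k\pi_k)n$ open paths. If $m_U$ is the number of free sockets of a cluster $U$, it follows that whp
$$
\sum_U m_U^2\le C_1n. \tag{8}
$$

Condition on $\Gamma$, the picks and the erasures of degree-two bits, and suppose that these properties hold. The $E'=(1-\lambda_2)E$ free sockets are still matched uniformly to the variable nodes of degree at least three.

Let $S$ be a nonempty erased stopping set, and let $S'$ consist of its nodes of degree at least three. A forest with an edge has at least two leaves, and every leaf of the forest $S\setminus S'$ must receive an edge from $S'$. Therefore $S'$ is nonempty, and no cluster receives exactly one edge from $S'$.

A given set $S'$ of $v$ nodes has $r$ sockets, where $3v\le r\le Cv$. For any $x>0$, the probability that no cluster receives exactly one of them is at most
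$$
\binom{E'}{r}^{-1}x^{-r}\prod_U\bigl((1+x)^{m_U}-m_Ux\bigr)\le\Bigl(\frac{r}{xE'}\Bigr)^re^{C_1nx^2}.
$$
Here we used (8) and $e^y-y\le e^{y^2}$. With $x=\sqrt{r/n}$, the bound is $(C\sqrt{r/n})^r$. For small $\delta$, the sum over all sets of at most $\delta n$ nodes is at most
$$
\sum_{1\le v\le\delta n}\Bigl(\frac{en}{v}\Bigr)^v\Bigl(\frac{Cv}{n}\Bigr)^{3v/2}=o(1).
$$

(b) Let $n_c=\Theta(n)$ be the number of check nodes. Take $c_1$ from Lemma 4 and fix an integer $D>4/c_1$. In the graph of open edges, delete all leaves simultaneously, for $D$ rounds. Each new leaf was adjacent to a leaf of the preceding round, so the number of leaves never increases. The leaves of different rounds are distinct. Hence at most $n_c/D$ leaves remain.

By Lemmas 2 and 4, whp at least $c_1n_c/2$ check nodes start three disjoint open paths of length $D+1$. These nodes still have degree at least three. After isolated vertices are discarded,
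$$
\#\text{edges}-\#\text{vertices}=\frac12\sum_v(\deg v-2)\ge\frac{c_1n_c}8.
$$
The cycle space thus has linear dimension, and its elements are codewords of the expurgated code. No decoder can determine the bits in its support.

The remaining graph also has average degree at least $2+c_1/4$. By the Moore bound [14], a graph on $N$ vertices with average degree at least $2+\gamma$ has a cycle of length at most $C_\gamma\log N$. This gives the required codeword. ∎

Define the critical expurgation size by
$$
s_c(n):=\log_\mu n+\log_\mu\log_\mu n+\log_\mu\frac{2L_2(\mu-1)\theta_c}{\mu}.
$$

**Theorem 2.** *For the ensembles of Section II and every $\eta>0$, there are $C,\delta>0$ such that the following hold for any sequence $s=s(n)$.*

*(a) If $s\le s_c(n)-\eta$, then whp the minimum distance is at most $C\log n$.*

*(b) If $s\ge s_c(n)+\eta$, then whp every nonempty stopping set, and hence every nonzero codeword, has size greater than $\delta n$.*

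*Proof.* Use the same picks for all $s$, so that the fixed set increases with $s$. It suffices to treat $s=\lfloor s_c-\eta\rfloor$ and $s=\lceil s_c+\eta\rceil$. Every subsequence has a further subsequence on which $s-s_c$ converges to some $\xi$. On it, (1) holds with $\theta=\theta_c\mu^\xi$. Apply Lemma 3 and Theorem 1 with $\epsilon=1$.

The constants in Theorem 1 depend on $\theta$ only through $\sum_k\pi_k$ and the probability in Lemma 4. Both are nonincreasing in $\theta$. Therefore the constants for $\theta_c\mu^{\pm\eta}$ serve for all subsequences. ∎

The rule in [1] does not specify how overlapping cycles are handled. For constant $s$ this is immaterial, since short cycles are whp disjoint. For growing $s$ it is decisive, as a pigeonhole argument in the manner of [7] shows.

**Proposition 1.** *Suppose instead that cycles are treated in any order, and that a cycle is skipped if it already contains a fixed bit. Let $l$ be the smallest variable degree above two. Then whp the minimum distance is $O(n^{1-1/l})$ for every $s$.*

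*Proof.* This rule never changes the vertex sets of the components of $\Gamma$. Given its degrees, $\Gamma$ is a configuration model. Its limiting degree law is bounded and supercritical, with positive mass at one. Such a model has whp a component containing a positive fraction of the vertices of degree one [15]. Each of these vertices has a free socket. Since the free sockets are matched uniformly, whp at least $c_2n$ variable nodes of degree $l$ have all their sockets in this component, for some $c_2>0$.

Take a spanning tree of unfixed edges of the component. As degrees are bounded, it can be cut into fewer than $(c_2n)^{1/l}$ connected pieces of size $O(n^{1-1/l})$. Two of the above variable nodes then have their $i$-th sockets in the same piece for every $i$. These two nodes and the $l$ connecting paths, added modulo two, form a nonzero codeword of the stated weight. ∎

## V. Threshold for irregular expurgated ensembles

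We return to independent picks and to (1). By Lemma 2, $\mathrm{P_b}(n,\epsilon,t,s)$ converges for fixed $t$. Define
$$
\epsilon_{\rm BP}(\theta):=\sup\Bigl\{\epsilon\in[0,1]:\lim_{t\to\infty}\lim_{n\to\infty}\mathrm{P_b}(n,\epsilon,t,s)=0\Bigr\}.
$$
The fixed bits are correlated, but a scalar recursion is still available. In the expurgated tree ensemble, enter a check node through a free socket, and let $M$ be the number of other free sockets in its cluster. Put
$$
\tilde\lambda(x):=\frac{\lambda(x)-\lambda_2x}{1-\lambda_2},\qquad F_{\epsilon,\theta}(x):=1-\mathbb E\bigl(1-\epsilon\tilde\lambda(x)\bigr)^M.
$$

**Theorem 3.** *Under (1),*
$$
\epsilon_{\rm BP}(\theta)=\sup\{\epsilon\in[0,1]:\ \epsilon\mu_\theta<1,\ F_{\epsilon,\theta}(x)<x\text{ for all }x\in(0,1]\}. \tag{9}
$$
*For $\epsilon<\epsilon_{\rm BP}(\theta)$, BP without an iteration limit recovers the whole block whp.*

*Suppose further that $\epsilon_*:=\epsilon_{\rm BP}(0)<1/\mu$, and that $x=1-\rho(1-\epsilon_*\lambda(x))$ has exactly one solution $x_*\in(0,1]$. Put $w_*=1-\epsilon_*\lambda(x_*)$ and $\omega_*=\rho'(w_*)/\rho'(1)$. Then, as $\theta\to0$,*
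$$
\epsilon_{\rm BP}(\theta)=\epsilon_*+\kappa L_2\theta+o(\theta),\qquad
\kappa:=\frac{2\epsilon_*(1-\epsilon_*)(1-\omega_*)\rho''(w_*)}{L'(1)\lambda(x_*)\rho'(w_*)\rho'(1)(1-\epsilon_*\omega_*)^3}. \tag{10}
$$

*Proof.* Theorem 1(b) gives $\epsilon_{\rm BP}(\theta)\le1/\mu_\theta$. If $\epsilon\mu_\theta<1$, the clusters of the tree are finite by Lemma 4. A cluster eventually sends a known message through a free socket exactly when its other free sockets all eventually receive known messages.

The law of the picks in a component of $\Gamma$ depends only on that component. The subtrees behind distinct free sockets are therefore independent copies. Thus the eventual erasure probability of this message is the limit of the iterates of $F_{\epsilon,\theta}$ from $1$. If the limit is zero, every bit is eventually known. Otherwise a positive fraction of the bits of degree at least three stays erased. This proves (9).

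Let $\epsilon<\epsilon_{\rm BP}(\theta)$, and take $\delta$ from Theorem 1(a). By Markov's inequality, fewer than $\delta n$ bits remain after a large fixed number of iterations, with probability arbitrarily close to one. The final set of erased bits is a stopping set, so it is whp empty.

For (10), keep $\epsilon$ in a small neighborhood of $\epsilon_*$. Let $U_0$ be the root cluster before expurgation, and let $M_0$ be its value of $M$. Let $M_e$ be the value after only the edge $e$ is fixed. For a check node entered through an edge, let $W$ be the sum of $V_a$ over its other sockets. Define
$$
r(y):=\mathbb E\,y^{M_0},\qquad S(y):=\mathbb E\,[Wy^{M_0}].
$$
Conditioning on the first generation gives
$$
r=\rho(w),\qquad w=(1-\lambda_2)y+\lambda_2(1-\epsilon+\epsilon r),\qquad S=\omega(1-\epsilon+\epsilon S),
$$
where $\omega=\rho'(w)/\rho'(1)$. Hence
$$
1-S=\frac{1-\omega}{1-\epsilon\omega},\qquad
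S'=\frac{(1-\epsilon)(1-\lambda_2)\rho''(w)}{(1-\epsilon\omega)^2\rho'(1)\bigl(1-\epsilon\lambda_2\rho'(w)\bigr)}. \tag{11}
$$

The first-order effect of the picks is
$$
J(y):=\mathbb E\sum_{e\in U_0}W_e^-W_e^+\bigl(y^{M_e}-y^{M_0}\bigr)=\frac{\epsilon\lambda_2}{1-\lambda_2}\,S'(y)\bigl(1-S(y)\bigr). \tag{12}
$$
To see the equality, move the root from the free socket to the oriented edge $e$. This is the mass transport principle, which holds for every local limit of finite graphs [16]. The ratio of oriented erased edges to free sockets is $\epsilon\lambda_2/(1-\lambda_2)$, and the two sides of $e$ are independent. The near side, on which the former root must be chosen, contributes $S'$. The far side contributes $1-S$.

The same argument shows that $Q:=\sum_{e\in U_0}W_e^-W_e^+$ has the finite mean $\epsilon\lambda_2S'(1)/(1-\lambda_2)$. The number of picks in $U_0$ is Poisson with mean $\theta Q$. Therefore
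$$
\bigl|\mathbb E\,y^M-r(y)-\theta J(y)\bigr|\le C\,\mathbb E\min\{\theta Q,\theta^2Q^2\}=o(\theta).
$$
This is uniform in $y\in[0,1]$, and also in $\epsilon$ because $Q$ increases with $\epsilon$. Thus
$$
F_{\epsilon,\theta}(x)=F_{\epsilon,0}(x)-\theta J\bigl(1-\epsilon\tilde\lambda(x)\bigr)+o(\theta).
$$

The value $F=F_{\epsilon,0}(x)$ solves
$$
F=1-\rho\bigl(1-\epsilon(1-\lambda_2)\tilde\lambda(x)-\epsilon\lambda_2F\bigr).
$$
The right side has slope at most $\epsilon\mu<1$ in $F$. Hence $F_{\epsilon_*,0}(x)\le x$ on $(0,1]$, with equality only at $x_*$. At $(\epsilon_*,x_*)$ we have $w=w_*$ and
$$
\partial_\epsilon F=\frac{\lambda(x_*)\rho'(w_*)}{1-\epsilon_*\lambda_2\rho'(w_*)}. \tag{13}
$$

Since $F_{\epsilon,\theta}(x)\le\tilde\lambda(x)\,\mathbb EM_0\le Cx^2$, the condition in (9) holds on a fixed interval $(0,x_0]$. For $\epsilon=\epsilon_*+\gamma\theta$, uniqueness of $x_*$ gives
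$$
\max_{x_0\le x\le1}\bigl(F_{\epsilon,\theta}(x)-x\bigr)=\theta\,(\gamma\,\partial_\epsilon F-J)+o(\theta),
$$
where the right side is evaluated at the critical point. The threshold therefore has slope $J/\partial_\epsilon F$. Substituting (11)–(13) and $\lambda_2=2L_2/L'(1)$ gives (10). ∎

## VI. Numerical calculations

The following values are evaluations of the formulas above. No simulation is involved.

*Stability.* Fixing a uniformly random fraction $p$ of the degree-two bits replaces $\mu$ by $\mu(1-p)$. By (4) and (7), expurgation is $G^2$ times as effective per fixed bit for small $\theta$. The optimized ensemble of [1] has $\lambda_2=0.5$ and $\rho(x)=0.492x^2+0.508x^3$. For it, $\mu=1.254$ and $G^2\approx10.0$.

*Distance.* Let $\lambda(x)=(x+3x^2)/4$ and $\rho(x)=x^5$. Then $\mu=5/4$, $L_2=1/3$ and $R=5/9$. The rate is at least $2/9$ for every $s$, so the codes of Theorem 2(b) are asymptotically good.

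*Threshold.* Let $\lambda(x)=(11x+4x^2)/15$ and $\rho(x)=x^2$. The assumptions of (10) hold with $\epsilon_*=81/121\approx0.669$, $x_*=11/36$ and $\omega_*=5/6$, and give $\kappa\approx0.937$. Shortening uniformly chosen bits raises the threshold only with slope $\epsilon_*$ per fraction of fixed bits. If the fixed bits are not transmitted, the Shannon limit at the design rate moves with slope $1-R=30/41\approx0.732$. For this ensemble and small $\theta>0$, expurgation therefore reduces the gap to that limit, while random shortening increases it.

## VII. Conclusion and future works

For the ensembles of Section II with independent picks, the expurgation size at which the minimum distance becomes linear has been located up to one integer. Near this size, the stability condition is $\epsilon\mu_\theta<1$, apart from the boundary case, and the threshold is given by a scalar recursion.

The minimum distance at $\theta=\theta_c$ is not determined here. The bounds (6) approximate $\mu_\theta$ with an explicit error, but we have no closed form for $\theta_c$. The rate and threshold under the skipping rule of Proposition 1, and thresholds on other channels, are also left open.
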